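# A Short Proof of the Sample Size Bound for Probably Almost Discriminative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamanishi (1995) bounded the number of examples that a test based on the MDL (Minimum Description Length) principle needs to tell a known stochastic rule from an unknown one. This paper gives a shorter, self-contained proof of that theorem, for the same algorithm and with the same constants. The original proof splits the Type 2 error event in two and controls one part by an imported inequality for the truncated maximum likelihood estimator. We instead round the true parameters toward $1/2$ once, independently of the data. A Type 2 error then forces a single sum of bounded i.i.d. variables to fall well below its mean. The same reduction improves the term $O(\frac1{\varepsilon^2}\ln\frac1{\delta_2})$ of the bound to $O(\frac1\varepsilon\ln\frac1{\delta_2})$, as Yamanishi expected.

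**Keywords:** PAD-learning, MDL principle, stochastic rule, composite hypothesis testing, sample complexity

## 1. Introduction

### 1.1. Basic problem

Suppose that $m$ random instances have been labeled either by a known stochastic rule $P^*$ or by an unknown member $\tilde P$ of a class $\mathcal C$. The Kullback-Leibler divergence between the two rules exceeds $\varepsilon$. How large must $m$ be for a test to decide between these possibilities with error probabilities at most $\delta_1$ and $\delta_2$?

This is the problem of PAD (Probably Almost Discriminative)-learning. The main theorem of Yamanishi (1995, Theorem 3) gives an explicit sufficient sample size when the rules in $\mathcal C$ are piecewise constant and the test is the MDL discrimination algorithm.

### 1.2. Purposes of this paper

Our main purpose is to prove that theorem more simply. The MDL algorithm runs one likelihood ratio test for each quantized rule, and rejects $P^*$ if any of these tests does. To bound its Type 2 error, it is enough to follow one of the tests. We show that this test can be fixed in advance, at no cost in the constants. A secondary purpose is to obtain a better dependence on $\varepsilon$ from the same argument.

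### 1.3. Related work

The closest earlier work is the proof in (Yamanishi, 1995), which is the only proof of the theorem known to us. It relies on a truncation inequality from (Yamanishi, 1992). Section 4.2 lists what we keep from that proof and what we remove.

The idea of comparing a two-part code with one fixed quantized distribution comes from the index of resolvability of Barron and Cover (1991); see also (Brinda & Klusowski, 2018). Those papers concern estimation. The Type 1 bound is a form of the no-hypercompression inequality (see Grünwald & Roos, 2019).

Later finite-sample analyses include MDL tests for change detection (see Yamanishi et al., 2020) and tests based on Rényi projections (Vera-Sigüenza & Esposito, 2026). They treat other test statistics, and express the error in terms of Bhattacharyya or Rényi divergences.

Section 5 uses a comparison between Rényi and Kullback-Leibler divergences under a bounded likelihood ratio. Such comparisons are known (Haussler & Opper, 1997; Sason & Verdú, 2016), and we prove the version we need. For the estimation of piecewise constant rules, an improvement from $1/\varepsilon^2$ to $1/\varepsilon$ is due to Takeuchi (1992).

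### 1.4. Summary of results

Theorem 3 below is Yamanishi's theorem, including both its hypothesis-dependent and its worst-case part. The new step in the proof is to round *toward $1/2$* (Lemma 4). This lowers the expected log-likelihood ratio of the whole sample by at most $\ln2$, and it preserves the bound on the range of each summand. One application of Hoeffding's inequality then gives the stated constant.

Theorem 5 shows that the term containing $\delta_2$ may be replaced by one that is linear in $1/\varepsilon$. This answers the upper-bound question in the third open problem of (Yamanishi, 1995) for the parametric case.

### 1.5. Organization of paper

Sections 2 and 3 fix the model and the notation. Section 4 proves the main theorem. Section 5, which that proof does not need, gives the improved rate. Section 6 concludes.

## 2. PAD-learning model

Let $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_n$ be a measurable space. A *stochastic rule* $P(Y\mid\mathbf X)$ is a conditional distribution of a label $Y\in\{0,1\}$ given $\mathbf X\in\mathcal X$. For a distribution $Q$ on $\mathcal X$, write $QP$ for the joint law of $(\mathbf X,Y)$, and put

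$$d(\tilde P,P^*)=E_{Q\tilde P}\left[\ln\frac{\tilde P(Y\mid\mathbf X)}{P^*(Y\mid\mathbf X)}\right],\qquad \gamma(P)=\sup_{\mathbf X,Y}\frac1{P(Y\mid\mathbf X)}.$$

Note that $\gamma(P)\ge2$. Let $\gamma(\mathcal C)=\sup_{P\in\mathcal C}\gamma(P)$, and let $\mathcal C_\gamma$ consist of all rules with $\gamma(P)\le\gamma$.

A *discrimination algorithm* receives $P^*$, $\mathcal C$, $\varepsilon$ and i.i.d. examples $(\mathbf X_1,Y_1),\dots,(\mathbf X_m,Y_m)$, where $m\ge1$. Without knowing $Q$ or $\tilde P$, it accepts or rejects $P^*$. Its *Type 1 error probability* is the probability of rejection under $(QP^*)^m$. Its *Type 2 error probability* is the probability of acceptance under $(Q\tilde P)^m$.

**Definition 1** (*PAD-Learnability*). The *test sample complexity* $m_0(\varepsilon,\delta_1,\delta_2,n)$ of $\mathcal C$ under $\mathcal D$-constraint is the least sample size from which on some algorithm has error probabilities at most $\delta_1$ and $\delta_2$, for all $Q$, $\tilde P\in\mathcal C$ and $P^*\in\mathcal D$ with $d(\tilde P,P^*)>\varepsilon$. The class is *statistically PAD-learnable under $\mathcal D$-constraint* if one algorithm achieves this with a sample size polynomial in $1/\varepsilon$, $1/\delta_1$, $1/\delta_2$ and $n$.

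## 3. Preliminaries

**Rules with finite partitioning.** Let $\mathcal M$ be a finite set of *models*. Each $M\in\mathcal M$ partitions $\mathcal X$ into $k(M)$ non-empty cells. A vector $\theta=(p_1,\dots,p_{k(M)})\in[0,1]^{k(M)}$ defines the rule that gives label 1 with probability $p_j$ on the $j$th cell. We identify this rule with the pair $(\theta,M)$. From now on $\mathcal C$ is a class of such rules, and $\mu(\mathcal C)=\max_Mk(M)$.

**Quantization.** The algorithm uses the class $\mathcal C_m$ of pairs $(\theta,M)$ whose parameters lie in a finite grid $G_m$ of local width $\sqrt{u(1-u)/(2m)}$. Precisely, for $m\ge2$ the grid cuts $[0,1]$ into closed intervals $I$, each satisfying

$$|I|^2\le\frac{u(1-u)}{2m}\quad\text{for some }u\in I. \tag{1}$$

Thus the width may be evaluated at any point of the interval. Yamanishi also imposes the lower limit $1/(2m\sqrt m)$ on grid points. At $m=1$ this limit overrides the width and the grid starts at $1/2$, so we take $1/2\in G_1$. We make no other use of the lower limit, and the grids need not be nested.

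**Code-lengths.** Fix $\ell:\mathcal M\to[0,\infty)$ with $\sum_Me^{-\ell(M)}\le1$. As in (Yamanishi, 1995, Eqs. (4) and (5)), the specification of the algorithm gives $P=(\theta,M)\in\mathcal C_m$ the length

$$\ell_m(P)=\frac{k(M)}2\ln(32m)+\ell(M),\qquad\text{subject to}\quad\sum_{P\in\mathcal C_m}e^{-\ell_m(P)}\le1. \tag{2}$$

Our results hold for every grid meeting these specifications. Such grids exist. The sum condition holds whenever $|G_m|\le\sqrt{32m}$. For $m\ge2$ and $N=\lceil\pi\sqrt{2m}\,\rceil$, the points $\sin^2\frac{j\pi}{2N}$ with $0<j<N$ are fewer than $\sqrt{32m}$, and they satisfy (1) by the mean value theorem.

**Hoeffding's inequality** (Hoeffding, 1963). If $S$ is a sum of $m$ independent copies of a variable $Z$ confined to an interval of length $B$, then for $\eta>0$,

$$\mathrm{Prob}[S<ES-m\eta]\le e^{-2m\eta^2/B^2}. \tag{3}$$

We recall the standard proof. Let $\psi(\lambda)=\ln Ee^{\lambda(EZ-Z)}$, so that $\psi(0)=\psi'(0)=0$. The number $\psi''(\lambda)$ is the variance of $Z$ under a reweighted law on the same interval, so it is at most $B^2/4$. Hence $\psi(\lambda)\le\lambda^2B^2/8$. Markov's inequality bounds the probability by $e^{m(\psi(\lambda)-\lambda\eta)}$, and $\lambda=4\eta/B^2$ gives (3).

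## 4. Sample complexity bounds for PAD-learning: A short proof

### 4.1. Sample size bounds

**Definition 2** (*MDL Discrimination Algorithm*; Yamanishi, 1995). The algorithm accepts $P^*$ if and only if

$$\sum_{i=1}^m\ln P^*(Y_i\mid\mathbf X_i)+\min_{P\in\mathcal C_m}\Big\{-\sum_{i=1}^m\ln P(Y_i\mid\mathbf X_i)+\ell_m(P)\Big\}+\frac{m\varepsilon}2>0.$$

Equivalently, it accepts if and only if

$$S(P):=\sum_{i=1}^m\ln\frac{P(Y_i\mid\mathbf X_i)}{P^*(Y_i\mid\mathbf X_i)}<\ell_m(P)+\frac{m\varepsilon}2\quad\text{for every }P\in\mathcal C_m. \tag{4}$$

**Theorem 3** (Yamanishi, 1995).

(A) *Let $\varepsilon>0$ and $0<\delta_1,\delta_2<1$, and let $Q$ be arbitrary. Let $\tilde P\in\mathcal C$ have model $\tilde M$ with $\tilde k$ cells, and let $P^*$ be any rule with $d(\tilde P,P^*)>\varepsilon$. Suppose that $\tilde\gamma=\gamma(\tilde P)$ and $\gamma^*=\gamma(P^*)$ are finite. If*

$$m\ge\max\left\{\frac2\varepsilon\ln\frac1{\delta_1},\ \ \frac{8(\ln(\tilde\gamma\gamma^*))^2}{\varepsilon^2}\ln\frac1{\delta_2},\ \ \frac{2e}{\varepsilon(e-1)}\Big(\tilde k\ln\frac{256\tilde k}\varepsilon+2\ell(\tilde M)\Big)\right\}, \tag{5}$$

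*then the MDL discrimination algorithm has Type 1 error probability at most $\delta_1$ and Type 2 error probability at most $\delta_2$.*

(B) *Let $\gamma(\mathcal C)$ and $\gamma>1$ be finite constants. Under $\mathcal C_\gamma$-constraint,*

$$m_0(\varepsilon,\delta_1,\delta_2,n)=O\left(\frac1\varepsilon\ln\frac1{\delta_1}+\frac1{\varepsilon^2}\ln\frac1{\delta_2}+\frac{\mu(\mathcal C)}\varepsilon\ln\frac{\mu(\mathcal C)}\varepsilon+\frac{\ln|\mathcal M|}\varepsilon\right). \tag{6}$$

*In particular, $\mathcal C$ is statistically PAD-learnable under this constraint if $\mu(\mathcal C)$ and $\ln|\mathcal M|$ are polynomial in $n$.*

**Proof of (A).** *Type 1 error.* Under $(QP^*)^m$, each likelihood ratio $e^{S(P)}$ has mean 1. By the union bound, Markov's inequality and (2), condition (4) fails with probability at most

$$\sum_{P\in\mathcal C_m}e^{-\ell_m(P)-m\varepsilon/2}\le e^{-m\varepsilon/2}\le\delta_1.$$

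*Type 2 error.* Expectations are now taken under $Q\tilde P$, and we drop the argument $(Y\mid\mathbf X)$. We apply (4) to the following single rule.

**Lemma 4** (*Rounding Toward $1/2$*). *There is a rule $\bar P\in\mathcal C_m$ with model $\tilde M$, not depending on the examples, such that*

$$\sup\bar P\le\tilde\gamma\,\inf\bar P\qquad\text{and}\qquad E[\tilde P/\bar P]\le2^{1/m}.$$

**Proof of Lemma 4.** For $m=1$ take $\bar P\equiv1/2$. For $m\ge2$, replace each parameter $p$ of $\tilde P$ by $t$, the endpoint nearer to $1/2$ of a grid interval $I$ containing $p$. Either $t$ is the point of $I$ nearest to $1/2$, or $1/2\in I$ and $|t-\frac12|\le|I|/2\le\frac18$.

In both cases $t$ lies in $[\frac1{\tilde\gamma+1},\frac{\tilde\gamma}{\tilde\gamma+1}]$, because this interval contains $p$ and $[\frac13,\frac23]$. By symmetry so does $1-t$. This gives the first claim, and also shows $t\ne0,1$, so that $t\in G_m$.

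In both cases we also have $u(1-u)\le\frac{16}{15}t(1-t)$ for all $u\in I$. By (1), the mean of $\tilde P/\bar P$ on the cell in question is therefore

$$\frac{p^2}t+\frac{(1-p)^2}{1-t}=1+\frac{(p-t)^2}{t(1-t)}\le1+\frac8{15m}\le2^{1/m},$$

where the last step uses $8/15<\ln2$. □

The statistic $S=S(\bar P)$ is a sum of $m$ independent copies of $Z=\ln(\bar P/P^*)$. By Lemma 4 and $1/\gamma^*\le P^*\le1$, the variable $Z$ lies in an interval of length $B=\ln(\tilde\gamma\gamma^*)$. By Lemma 4 and Jensen's inequality,

$$ES=m\,d(\tilde P,P^*)-mE\ln(\tilde P/\bar P)>m\varepsilon-\ln2. \tag{7}$$

Using $\tilde k\ge1$, and then $\ln x\le x/e$ and the third term of (5), we get

$$\ell_m(\bar P)+\ln2\ \le\ \frac{\tilde k}2\ln\frac{m\varepsilon}{2\tilde k}+\Big(\frac{\tilde k}2\ln\frac{256\tilde k}\varepsilon+\ell(\tilde M)\Big)\ \le\ \frac{m\varepsilon}{4e}+\Big(1-\frac1e\Big)\frac{m\varepsilon}4=\frac{m\varepsilon}4.$$

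So by (4), acceptance implies

$$S<\frac{3m\varepsilon}4-\ln2. \tag{8}$$

Together with (7), this gives $S<ES-m\varepsilon/4$. By (3) and the second term of (5), that event has probability at most $e^{-m\varepsilon^2/(8B^2)}\le\delta_2$. □

**Proof of (B).** Take $\ell\equiv\ln|\mathcal M|$ and write $\mu=\mu(\mathcal C)$. For all $\tilde P\in\mathcal C$ and $P^*\in\mathcal C_\gamma$, the right side of (5) is at most

$$\frac2\varepsilon\ln\frac1{\delta_1}+\frac{8(\ln(\gamma(\mathcal C)\gamma))^2}{\varepsilon^2}\ln\frac1{\delta_2}+\frac{2e}{\varepsilon(e-1)}\Big(\mu\ln\Big(1+\frac{256\mu}\varepsilon\Big)+2\ln|\mathcal M|\Big).$$

This has the order (6). It is also bounded by a polynomial in $1/\varepsilon$, $1/\delta_1$, $1/\delta_2$, $\mu$ and $\ln|\mathcal M|$. □

### 4.2. Comparison with the original proof

We keep from (Yamanishi, 1995) the idea of the Type 1 bound, the use of Hoeffding's inequality, the tangent bound for the logarithm, and the passage from (A) to (B). Three parts of the original argument are removed.

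1. *The estimate for every sample.* Yamanishi's Lemma 6 bounds the description length of every possible sample. It forms the maximum likelihood estimator, truncates it, and invokes (Yamanishi, 1992, Eq. (27)) for the resulting loss of likelihood. We neither use nor reprove such an estimate. The cost of rounding enters only through the mean of $\tilde P/\bar P$ on one example.

2. *The splitting of the error event.* The original treats the fluctuation of the true likelihood ratio and the excess description length as two events, with a lemma for each. Here there is one statistic and one event, namely (8).

3. *The coding argument.* The original obtains Kraft's inequality over label sequences from the existence of a prefix code for them. Here a union bound over (4) suffices.

The direction of rounding is what preserves the constants. Rounding to the nearest grid point could push a probability closer to zero and so enlarge the range of $Z$.

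## 5. Sample complexity bounds for PAD-learning: Linear dependence on $1/\varepsilon$

Since (8) concerns one i.i.d. sum, another tail bound can be used in place of (3).

**Theorem 5.** *Theorem 3(A) remains true when the second term of (5) is replaced by*

$$\frac{64(2+\ln\gamma^*)}\varepsilon\ln\frac1{\delta_2}.$$

*Consequently (6) holds with $\frac1\varepsilon\ln\frac1{\delta_2}$ in place of $\frac1{\varepsilon^2}\ln\frac1{\delta_2}$.*

**Proof.** Put $b=\ln\gamma^*$, $s=1/(4(2+b))$ and $\phi(w)=e^{-w}-1+w\ge0$. We claim that

$$\phi(sw)\le s^2\Big(1+\frac b2\Big)\phi(w)=\frac s8\,\phi(w)\qquad\text{for all }w\le b. \tag{9}$$

For $w\le0$, the series $\phi(w)=\sum_{j\ge2}|w|^j/j!$ gives $\phi(sw)\le s^2\phi(w)$. For $0\le w\le b$, combine $\phi(sw)\le s^2w^2/2$ with $w^2\le(2+w)\phi(w)$. The latter holds because $(2+w)\phi(w)-w^2$ vanishes at $0$ and has derivative $1-(1+w)e^{-w}\ge0$. This proves (9).

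Let $W=\ln(\tilde P/P^*)$. Then $W\le b$ and $Ee^{-W}=1$, so $E\phi(W)=EW>\varepsilon$. By (9),

$$Ee^{-sW}=1-sEW+E\phi(sW)\le1-\tfrac78sEW\le e^{-7s\varepsilon/8}.$$

Since $e^{-Z}=e^{-W}\tilde P/\bar P$, the Cauchy-Schwarz inequality, the concavity of $x^s$ and Lemma 4 give

$$\big(Ee^{-sZ/2}\big)^2\le Ee^{-sW}\cdot E\big[(\tilde P/\bar P)^s\big]\le e^{-7s\varepsilon/8}\,2^{s/m}.$$

Neither the Type 1 bound nor the derivation of (8) used the second term of (5). By Markov's inequality, (8) has probability at most

$$e^{\frac s2\left(\frac{3m\varepsilon}4-\ln2\right)}\big(Ee^{-sZ/2}\big)^m\le e^{-sm\varepsilon/16}=\exp\Big(-\frac{m\varepsilon}{64(2+b)}\Big)\le\delta_2.$$

The worst-case statement follows as in Theorem 3(B). □

## 6. Conclusion

Yamanishi's sample size bound follows from a union bound under the null hypothesis and one tail bound under the alternative. The tail bound is applied to the likelihood ratio of a fixed rule, obtained by rounding the true rule toward $1/2$. Hoeffding's inequality gives the original constants, and a second estimate for the same sum gives a confidence term linear in $1/\varepsilon$.

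Two questions from (Yamanishi, 1995) are not addressed here.

1) *Is the bound optimal?* We have proved upper bounds only. In particular, we do not claim that the term $\frac{\tilde k}\varepsilon\ln\frac{\tilde k}\varepsilon$ is necessary for every test.

2) *Can the test be run efficiently?* The rule $\bar P$ appears only in the analysis, and the algorithm must still minimize over $\mathcal C_m$.
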